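# Minimax Linear Regression from Coarsely Quantized Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hill and Slawski estimate a regression parameter from $2d+1$ dithered bits per observation, with $\ell_2$-error of order $\sqrt{d\log^3 n/n}$ for sub-Gaussian data. We remove the logarithmic factors, using $d+1$ bits and only $q>4$ moments. More generally, let $\lambda$ bound the smallest eigenvalue of the design from below, let $B$ bound the norm of the parameter, and let $\sigma$ be the noise level. With $r\ge1$ bits per entry and normalized predictors, we attain squared error of order
$$\frac dn\cdot\frac{(\lambda+4^{-r})(\sigma^2+4^{-r}B^2)}{\lambda^2}.$$
For $d\ge100$ and $r\le d$, we prove a lower bound for all non-interactive protocols with the same budget, including those that encode an entire observation jointly. It matches up to absolute constants in the one-bit regime, for well-conditioned designs, and for individual coefficients. Otherwise it matches up to a factor $r$. The loss of efficiency at low noise and under collinearity is therefore intrinsic to non-interactive quantization.

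## 1 Introduction

A device that retains a few bits of each measurement limits what can later be learned from its data. This is especially relevant in regression when the predictors are quantized along with the response. Least squares exploits small residuals and small differences between nearly collinear predictors, and coarse quantization obscures both.

Hill and Slawski [1] study this problem by adapting the dithered covariance estimator of Dirksen, Maly and Rauhut [2]. Their main non-asymptotic result [1, Theorem 2] bounds the $\ell_2$-error, with probability $1-O(1/n)$, by a quantity whose leading term is of order
$$\frac{\|\beta_*\|_2\,(R_n^2+R_n\|\Sigma\|_{\rm op}^{1/2})+R_nL_n}{\lambda_{\min}(\Sigma)}\sqrt{\frac{d\log n}{n}}.\tag{1}$$
For sub-Gaussian data, the quantizer ranges $R_n,L_n$ grow like $\sqrt{\log n}$. Ordinary least squares (OLS) has error of order $\sigma\sqrt{d/(n\lambda_{\min})}$. Thus (1) is worse in three ways: it contains logarithms, it does not vanish with $\sigma$, and it has $\lambda_{\min}^{-1}$ in place of $\lambda_{\min}^{-1/2}$. The lower bound in [1] concerns one protocol and $d=1$, so it leaves open which losses a different quantizer could avoid.

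**Contributions.** We show that the first loss is avoidable and the other two are not.

- Theorem 2 replaces $R_n,L_n$ by fixed moments, replaces $d\log n$ by $d+\log(1/\delta)$ at confidence $1-\delta$, and removes $\|\Sigma\|_{\rm op}$. It needs one bit per entry and extends to every bit depth, reaching the OLS rate as the depth grows. Theorem 1 gives asymptotic normality at rate $\sqrt n$.
- Theorem 3 is a lower bound for arbitrary non-interactive encoders. At the bit budget of [1], it identifies the minimax squared error as $\min\{B^2,(B^2+\sigma^2)d/(\lambda^2n)\}$.
- Together, these results show that $\frac12\log_2\max\{1/\lambda,B^2/\sigma^2\}\pm O(1)$ bits per entry are necessary and sufficient to estimate a coefficient at the OLS rate.

Our quantizer requires the decoder to know the random thresholds, for instance through a shared seed. The protocol of [1] does not require this. We treat random designs only.

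*Related Work.* Dithered regression and covariance estimation are developed further in [3, 4, 5], with rates that contain logarithmic factors. Importance-weighted random thresholds are a known way to obtain one-bit codes that are unbiased on the whole line. Jiang, Gao and Cai [6] determine the optimal such codes, and [7, 8] give optimal rates for non-adaptive one-bit mean estimation. Our high-confidence estimator is a median-of-means tournament [9], analyzed through VC dimension as in [10].

Communication lower bounds for regression appear in [11], and we follow [12] in combining Fisher information with the van Trees inequality. Bounds obtained from the information in the noise alone vanish as $\sigma\to0$. Other lower bounds concern feature-split covariance estimation [13], private regression [14], and memory-limited noiseless regression [15, 16]. To our knowledge, none gives the dependence on noise, conditioning and bit depth established here.

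Our lower bound uses the Fourier method for random projections [17, 18], together with the standard device of selecting a ball of maximal density. It also uses Glaeser's inequality [19] and a variant in the spirit of [20, 21]. The use of two independent sources of smoothing to control a second derivative is suggested by convolution inequalities for higher-order Fisher information [22].

**Notation.**

| Symbol | Meaning |
|---|---|
| $n,\ d$ | sample size, number of predictors |
| $r,\ D=4^{-r}$ | bits per entry, distortion level |
| $\Vert\cdot\Vert_2,\ \Vert\cdot\Vert_{\rm op}$ | Euclidean norm, operator norm |
| $\Vert\cdot\Vert_{L^p}$ | $L^p$-norm of a random variable |
| $\preceq$ | positive semidefinite order |

Constants $C,c>0$ may change from line to line. In Propositions 1–2 and Theorems 1–2 they depend only on $q,K$ below. Elsewhere they are absolute. We set $0/0=0$.

## 2 Preliminaries

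**Setup.** Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$. Suppose that $\Sigma=\mathbf E[XX^\top]\succeq\lambda I$ with $\lambda>0$, and put $\beta_*=\Sigma^{-1}\mathbf E[XY]$. We assume:

**(M)** For some $q>4$, every coordinate of $X$ has $L^q$-norm at most $R$, and $\|Y\|_{L^q}\le L$. Moreover, $\|Y-X^\top\beta_*\|_{L^4}\le K\sigma$, and $\|v^\top X\|_{L^4}\le K\|v^\top X\|_{L^2}$ for all $v$.

The sub-Gaussian linear model of [1] satisfies (M) with $q=8$, $R\asymp1$ and $L\asymp\|\Sigma^{1/2}\beta_*\|_2+\sigma$. Our upper bounds involve
$$\Lambda=1+\frac{DR^2}{\lambda},\qquad \sigma_r^2=\sigma^2+D\,(L^2+R^2\|\beta_*\|_2^2).$$

### 2.1 Quantization

Let $\vartheta=q/4-1$ and $M=\lceil2^{r-2}\rceil$. Define grid points $c_l=(1-l/M)^{-1/\vartheta}-1$ for $0\le l<M$. For an input $x\in\mathbb R$, put
$$c(x)=\operatorname{sign}(x)\max\{c_l:c_l\le|x|\},\qquad h=\frac{(1+|c(x)|)^{1+\vartheta}}{M},\qquad z=\frac{x-c(x)}h.$$
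Draw a shared threshold $\tau$ with density $w(t)=\frac\vartheta2(1+|t|)^{-1-\vartheta}$. The message is $(c(x),\mathbf 1\{z>\tau\})$, which takes at most $2(2M-1)\le2^r$ values. For $r=1$ it is simply $\mathbf 1\{x>\tau\}$. The decoder computes
$$\phi=\frac{\mathbf 1\{z>\tau\}-\mathbf 1\{0>\tau\}}{w(\tau)},\qquad \tilde x=c(x)+h\phi,\qquad \tilde v=h^2(\phi^2-2\tau\phi).$$

**Proposition 1.** *For every $x\in\mathbb R$,*
$$\mathbf E\tilde x=x,\qquad \mathbf E\tilde v=\operatorname{Var}(\tilde x),\qquad (\tilde x-x)^2+|\tilde v|\le CD(1+|x|)^{q/2}.$$

One message thus estimates both the input and its own quantization variance. No separate bit for $x^2$ is needed.

### 2.2 Approach

Quantize all $X_{ij}/R$ and $Y_i/L$ with independent thresholds, and rescale the outputs to obtain $\tilde X_i,\tilde Y_i$. Let $\Delta_i=R^2\operatorname{diag}(\tilde v_{i1},\dots,\tilde v_{id})$, and define
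$$\hat\Sigma_i=\tilde X_i\tilde X_i^\top-\Delta_i,\qquad \mathcal L_i(\beta)=\tfrac12\beta^\top\hat\Sigma_i\beta-\beta^\top\tilde X_i\tilde Y_i,\qquad \Psi_i=\nabla\mathcal L_i(\beta_*).$$
As in [1], the *plug-in estimator* $\hat\beta$ minimizes $\sum_i\mathcal L_i$. We set $\hat\beta=0$ if $\hat\Sigma=n^{-1}\sum_i\hat\Sigma_i$ is not positive definite.

For high confidence, form $J$ disjoint blocks of $\lfloor n/J\rfloor$ observations. Say that $\beta$ *defeats* $\beta'$ if its average loss is strictly smaller on more than half of the blocks. Put
$$\operatorname{rad}(\beta)=\sup\{\|\beta'-\beta\|_2:\ \beta\text{ does not defeat }\beta'\}.$$
The *tournament estimator* is any $\check\beta$ with $\|\check\beta-\beta\|_2\le2\operatorname{rad}(\beta)$ for all $\beta$.

Such a point exists. Two points cannot defeat each other, so $\|\beta-\beta'\|_2\le\max\{\operatorname{rad}(\beta),\operatorname{rad}(\beta')\}$. If $\inf\operatorname{rad}>0$, take a point whose radius is at most twice the infimum. Otherwise a minimizing sequence is Cauchy, and we take its limit.

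**Proposition 2.** *Assume (M), and let $\|v\|_D^2=v^\top\Sigma v+DR^2\|v\|_2^2$. Then $\mathbf E\hat\Sigma_1=\Sigma$, $\mathbf E\Psi_1=0$, and for all $v,v'$,*
$$\|v^\top\tilde X_1\|_{L^4}\le C\|v\|_D,\qquad \|v^\top\hat\Sigma_1v'\|_{L^2}\le C\|v\|_D\|v'\|_D,\qquad \|v^\top\Psi_1\|_{L^2}\le C\sigma_r\|v\|_D.$$

## 3 Main results

We first keep $d$ fixed, then give finite-sample bounds, and finally compare them with the best possible protocol. Proofs are in the Appendix.

### 3.1 Asymptotic analysis

**Theorem 1.** *Under (M), $\sqrt n(\hat\beta-\beta_*)$ converges in distribution to $N(0,\Sigma^{-1}\Gamma\Sigma^{-1})$, where $\Gamma=\operatorname{Cov}(\Psi_1)$. Moreover,*
$$\Sigma^{-1}\Gamma\Sigma^{-1}\preceq C\sigma_r^2\,(\Sigma^{-1}+DR^2\Sigma^{-2}).$$

*Relative efficiency.* For unbounded data, [1, Theorem 1(II)] has normalization $\sqrt n/\log n$, so its variance ratio to OLS diverges. In the linear model with noise variance $\sigma^2$, our ratio is at most $C\Lambda\sigma_r^2/\sigma^2$, which does not depend on $n$.

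### 3.2 Non-asymptotic analysis

**Theorem 2.** *Assume (M), and let $r\ge1$ and $\delta\in(0,1/2)$. Each bound below holds with probability at least $1-\delta$.*

*(I) If $n\ge C\Lambda^2(d+\log(1/\delta))$ and $J=\lceil C'(d+\log(1/\delta))\rceil$ for a suitable absolute constant $C'$, then*
$$\|\check\beta-\beta_*\|_2^2\le C\,\frac{\Lambda\sigma_r^2}{\lambda}\cdot\frac{d+\log(1/\delta)}n.$$

*(II) If $n\ge C\Lambda^2d/\delta$, then $\|\hat\beta-\beta_*\|_2^2\le C\Lambda\sigma_r^2d/(\lambda n\delta)$.*

*(III) If $n\ge C\Lambda^2d^2/\delta$ and $j$ is fixed, then $(\hat\beta_j-\beta_{*j})^2\le C\Lambda\sigma_r^2/(\lambda n\delta)$.*

We always have $\lambda\le R^2$ and $\|Y-X^\top\beta_*\|_{L^4}\le(1+K)L$. For $r=1$, part (I) therefore gives
$$\|\check\beta-\beta_*\|_2\le C\,\frac{R^2\|\beta_*\|_2+RL}{\lambda}\sqrt{\frac{d+\log(1/\delta)}n}.\tag{2}$$
At the confidence level of (1), this reduces $d\log^3n$ to $d+\log n$ in the squared error. We do not claim that $\check\beta$ can be computed efficiently. At fixed confidence, part (II) gives the same rate by solving a linear system.

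For bounded data, the quantizer of [1] also has the three properties in Proposition 1, with $\tilde v=1-\widetilde{x^2}$ on $[-1,1]$. Hence (2) also holds for the original bits of [1] in the bounded random-design case.

### 3.3 Lower bound

A *non-interactive $b$-bit protocol* has a shared seed that is independent of the data. Given the seed, observation $i$ has an encoder $(f^{(i)}_m)_{m\le2^b}$, a family of nonnegative measurable functions summing to one. It sends message $m$ with probability $f_m^{(i)}(X_i,Y_i)$, independently of the other observations. The estimator is any function of the seed and the messages. The encoders need not act entrywise or be unbiased.

For $B,\sigma>0$, let $\mathcal G$ be the class of models
$$X\sim N(0,\Sigma),\qquad Y=X^\top\beta_*+\sigma\epsilon,\qquad \lambda I\preceq\Sigma\preceq I,\qquad \|\beta_*\|_2\le B,$$
where $\epsilon\sim N(0,1)$ is independent of $X$. Protocols may depend on $n,\lambda,B,\sigma$. Put
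$$\Upsilon=\frac{(\lambda+D)(\sigma^2+DB^2)}{\lambda^2}.$$
On $\mathcal G$, condition (M) holds with $q=8$, absolute constants $R,K$, and $L^2=C(B^2+\sigma^2)$. Consequently $\Lambda\sigma_r^2/\lambda\le C\Upsilon$.

**Theorem 3.** *Let $d\ge100$, $1\le r\le d$, $0<\lambda\le1/2$ and $n\ge1$. Every estimator $\bar\beta$ based on a non-interactive $r(d+1)$-bit protocol satisfies the following.*

*(I)*
$$\sup_{\mathcal G}\mathbf P\left(\|\bar\beta-\beta_*\|_2^2\ge c\min\Big\{B^2,\ \frac dn\Big(\frac\Upsilon r+\frac{\sigma^2}\lambda+DB^2\Big)\Big\}\right)\ge\frac1{100}.$$

*(II) For each $j$,*
$$\sup_{\mathcal G}\mathbf P\Big((\bar\beta_j-\beta_{*j})^2\ge c\min\{B^2,\Upsilon/n\}\Big)\ge\frac1{100}.$$

Let $\mathfrak M$ be the infimum of all $t$ for which some such protocol achieves $\sup_{\mathcal G}\mathbf P(\|\bar\beta-\beta_*\|_2^2>t)\le1/200$.

**Corollary 1.** *In the setting of Theorem 3, if $n\ge Cd$, then*
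$$\frac{c}{\min\{r,\lambda^{-2}\}}\min\Big\{B^2,\frac{d\Upsilon}n\Big\}\le\mathfrak M\le C\min\Big\{B^2,\frac{d\Upsilon}n\Big\}.$$
*For $r\in\{1,2\}$ and every $n\ge1$,*
$$\mathfrak M\asymp\min\Big\{B^2,\ \frac{(B^2+\sigma^2)\,d}{\lambda^2n}\Big\}.$$

The last statement covers every budget between $d+1$ and $2d+2$ bits, including that of [1].

For an individual coefficient and large $n$, Theorems 2(III) and 3(II) match for every $r\le d$. Relative to the worst-case OLS rate $\sigma^2/(\lambda n)$, the optimal loss of efficiency is of order
$$\Big(1+\frac{4^{-r}}\lambda\Big)\Big(1+\frac{4^{-r}B^2}{\sigma^2}\Big).$$
Within this range of $r$, the loss is bounded exactly when $r\ge\frac12\log_2\max\{1/\lambda,B^2/\sigma^2\}-O(1)$.

Some condition on the dimension is necessary. For $d=1$, observation $i$ can send the $i$th binary digit of $Y_i/X_i$, after rescaling and a shared random shift. As $\sigma\to0$, the error becomes $O(B2^{-n})$.

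Theorem 3 rests on the next result. Call $f_1,\dots,f_N$ a *smooth partition* if these functions sum to one, are bounded away from zero, and have bounded derivatives of every order.

**Proposition 3.** *Let $k\ge34$ and $\kappa=2/(k-12)$. Let $U,U'\sim N(0,I_k)$ and $\theta,\theta'\sim N(0,I_k/k)$ be independent.*

*(I) For every smooth partition $f_m(u,t)$, evaluated at $(U,\theta^\top U)$,*
$$\mathbf E\sum_{m=1}^N\frac{(\mathbf E[\partial_tf_m\mid\theta])^2}{\mathbf E[f_m\mid\theta]}\le CN^\kappa.$$

*(II) For every smooth partition $f_m(u,t,u',t')$, evaluated at $(U,\theta^\top U,U',\theta'^\top U')$,*
$$\mathbf E\sum_{m=1}^N\frac{(\mathbf E[\partial_t\partial_{t'}f_m\mid\theta,\theta'])^2}{\mathbf E[f_m\mid\theta,\theta']}\le C\{N\log^2(kN)\}^\kappa.$$

Neither bound depends on the size of the derivatives. An encoder that does not know a linear relation among its inputs therefore has limited sensitivity to departures from that relation. We use this twice: one relation is the regression equation, and the other is a near-collinearity among the predictors.

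## 4 Conclusion

The logarithmic factors in one-bit regression can be removed, while its dependence on signal strength and conditioning is shared by all non-interactive protocols. Three questions remain open. Our $\ell_2$-bounds differ by a factor $r$ when both $r$ and $1/\lambda$ are large. We have not determined the smallest dimension for which Theorem 3 holds. Finally, the lower bound does not cover protocols that use feedback or mix observations before quantization.

## Appendix

The published results (F1)–(F3) used below are stated at the end of Appendix F.

### A Proof of Proposition 1

Integration over $\tau$ gives $\mathbf E\phi=z$ and $\mathbf E[2\tau\phi]=z^2$, which prove the two identities. Since $\phi\ne0$ implies $|\tau|\le|z|$,
$$(\tilde x-x)^2+|\tilde v|\le C\{h(1+|z|)^{1+\vartheta}\}^2.$$
As $M\ge2^{r-2}$ and $1+\vartheta=q/4$, it suffices to show that
$$h(1+|z|)^{1+\vartheta}\le C(1+|x|)^{1+\vartheta}/M.\tag{3}$$

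Suppose $|c(x)|=c_l$ with $l\le M-2$. The mean value theorem gives $c_{l+1}-c_l\le(1+c_{l+1})^{1+\vartheta}/(\vartheta M)$. Also $1+c_{l+1}\le2^{1/\vartheta}(1+c_l)$. Hence $|z|\le C$, and (3) follows from $|c(x)|\le|x|$.

If $l=M-1$, then $h=1+|c(x)|=M^{1/\vartheta}$ and $1+|z|=(1+|x|)/h$. In this case (3) is an equality with $C=1$. ∎

### B Proof of Proposition 2

The expectations follow from Proposition 1 and the independence of the thresholds. Let $\xi=\tilde X_1-X_1$. By Proposition 1 and (M),
$$\|\xi_j\|_{L^4}^2+\|(\Delta_1)_{jj}\|_{L^2}\le CDR^2,\qquad \|\tilde Y_1-Y_1\|_{L^4}^2\le CDL^2.\tag{4}$$
Given $X_1$, the $\xi_j$ are independent and centered. Therefore
$$\mathbf E(v^\top\xi)^4\le3\,\mathbf E\Big(\sum_jv_j^2\xi_j^2\Big)^2\le CD^2R^4\|v\|_2^4.$$
It follows that $\|v^\top\tilde X_1\|_{L^4}\le C\|v\|_D$ and $\|\tilde X_1^\top\beta_*-\tilde Y_1\|_{L^4}\le C\sigma_r$. By (4), we also have $\|v^\top\Delta_1v'\|_{L^2}\le CDR^2\|v\|_2\|v'\|_2$. The remaining two bounds follow by Cauchy–Schwarz, using $\Psi_1=\tilde X_1(\tilde X_1^\top\beta_*-\tilde Y_1)-\Delta_1\beta_*$. ∎

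### C Proofs of Theorems 1 and 2

Write $\bar\Psi=n^{-1}\sum_i\Psi_i$. Whenever $\hat\Sigma$ is positive definite,
$$\hat\Sigma(\hat\beta-\beta_*)=-\bar\Psi.\tag{5}$$

**Theorem 1.** Apply the law of large numbers to $\hat\Sigma$ and the central limit theorem to $\bar\Psi$ in (5). Proposition 2 gives $\Gamma\preceq C\sigma_r^2(\Sigma+DR^2I)$. ∎

Below we repeatedly use $\|v\|_D^2\le\Lambda\,v^\top\Sigma v$.

**Theorem 2(I).** Let $n_0=\lfloor n/J\rfloor$. Let $Q_j(v)$ be the average over block $j$ of
$$\mathcal L_i(\beta_*+v)-\mathcal L_i(\beta_*)=\tfrac12v^\top\hat\Sigma_iv+v^\top\Psi_i.$$
Its mean is $\frac12v^\top\Sigma v$. By Proposition 2 and Chebyshev's inequality,
$$\mathbf P(Q_j(v)\le0)\le\frac C{n_0}\Big(\Lambda^2+\frac{\Lambda\sigma_r^2}{\lambda\|v\|_2^2}\Big).$$
This is at most $1/4$ when $n_0\ge C_1\Lambda^2$ and $\|v\|_2^2>t_*^2:=C_1\Lambda\sigma_r^2/(\lambda n_0)$, for a sufficiently large $C_1$.

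The events $\{Q_j(v)\le0\}$ are defined by one polynomial inequality of degree three in $v$ and the block averages. By (F2) and the choice of $J$, with probability $1-\delta$ their empirical frequencies exceed their probabilities by less than $1/4$, uniformly in $v$. On this event, $\beta_*$ defeats every point at distance greater than $t_*$. Thus $\|\check\beta-\beta_*\|_2\le2\operatorname{rad}(\beta_*)\le2t_*$.

**Theorem 2(II).** Let $A_i=\tilde X_i\tilde X_i^\top+DR^2I$. Since $0\preceq\mathbf E\Delta_1\preceq CDR^2I$,
$$\Sigma+DR^2I\preceq\mathbf EA_1\preceq C\Lambda\Sigma.$$
Proposition 2 gives $\|v^\top A_1v\|_{L^2}\le Cv^\top(\mathbf EA_1)v$, so (F1) applies. By (4) and Markov's inequality for the Frobenius norm, with probability at least $1-\delta/3$,
$$\Big\|\frac1n\sum_i\Delta_i-\mathbf E\Delta_1\Big\|_{\rm op}\le CDR^2\sqrt{\frac d{n\delta}}.$$
Combining the two bounds, with probability at least $1-2\delta/3$,
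$$\hat\Sigma\succeq\big(1-C\Lambda\sqrt{d/(n\delta)}\big)\Sigma\succeq\Sigma/2.$$
Then (5) gives $\|\Sigma^{1/2}(\hat\beta-\beta_*)\|_2\le2\|\Sigma^{-1/2}\bar\Psi\|_2$. By Proposition 2, $\mathbf E\|\Sigma^{-1/2}\bar\Psi\|_2^2\le C\Lambda\sigma_r^2d/n$. Markov's inequality now yields, with probability at least $1-\delta$,
$$\|\Sigma^{1/2}(\hat\beta-\beta_*)\|_2^2\le C\Lambda\sigma_r^2d/(n\delta).\tag{6}$$
Dividing by $\lambda$ proves (II).

**Theorem 2(III).** Let $v=\Sigma^{-1}e_j$, so that $\|v\|_D^2\le\Lambda/\lambda$. By (5),
$$\hat\beta_j-\beta_{*j}=-v^\top\bar\Psi-v^\top(\hat\Sigma-\Sigma)(\hat\beta-\beta_*).$$
Proposition 2 gives
$$\mathbf E(v^\top\bar\Psi)^2\le\frac{C\Lambda\sigma_r^2}{\lambda n},\qquad \mathbf E\|\Sigma^{-1/2}(\hat\Sigma-\Sigma)v\|_2^2\le\frac{C\Lambda^2d}{\lambda n}.$$
Apply Markov's inequality to both quantities and use (6), each at level $\delta/3$. The squared error is then at most
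$$\frac{C\Lambda\sigma_r^2}{\lambda n\delta}\Big(1+\frac{\Lambda^2d^2}{n\delta}\Big).\qquad∎$$

### D Proofs of Theorem 3 and Corollary 1

Put $N=2^{r(d+1)}$.

*Step I: Smoothing.* Add independent $N(0,\varepsilon^2I_{d+1})$ noise to each observation before encoding. Then replace each message by a uniform one with probability $\varepsilon$. The resulting encoders are smooth partitions.

The covariance matrices of $(X,Y)$ over $\mathcal G$ form a compact set of positive definite matrices. Hence, as $\varepsilon\to0$, the joint law of the seed and messages changes by $o(1)$ in total variation, uniformly over $\mathcal G$. It suffices to treat smooth encoders and prove the bounds with probability $1/88$.

*Step II: Reduction to Fisher information.* Consider models indexed by a random nuisance parameter $\omega$ and by $\eta\in\mathbb R^s$ with $\|\eta\|_2\le1/2$. Suppose that:

- on an event for $\omega$ of probability at least $1/2$, all these models belong to $\mathcal G$;
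- $s$ specified coordinates of $\beta_*$ equal $c_1B\eta$ plus a function of $\omega$, with a constant $c_1\ge1/4$;
- for every smooth encoder and all $\eta,j$, the message probabilities $P_m$ satisfy
$$\mathbf E_\omega\sum_m(\partial_{\eta_j}P_m)^2/P_m\le\mathcal I.\tag{7}$$

We claim that for some model in $\mathcal G$, with probability at least $1/88$, the squared error on these coordinates is at least
$$c\min\{B^2,\ sB^2/(n\mathcal I)\}.\tag{8}$$

Let $\ell^2=\min\{1/(4s),1/(2n\mathcal I)\}$. Give the $\eta_j$ independent priors with density $\ell^{-1}\cos^2(\pi t/(2\ell))$ on $[-\ell,\ell]$. Condition $\omega$ on the event above, which at most doubles (7). Given $\omega$, the estimator $\bar\beta$ yields an estimator $\bar\eta$. We clip it to $[-\ell,\ell]^s$, which does not increase its error.

Given $\omega$ and the seed, Fisher information adds over the $n$ messages. By (F3) and Jensen's inequality,
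$$\mathbf E\|\bar\eta-\eta\|_2^2\ge\frac{s}{2n\mathcal I+\pi^2/\ell^2}\ge\frac{s\ell^2}{11}.$$
This loss never exceeds $4s\ell^2$. It is therefore at least $s\ell^2/22$ with probability at least $1/88$, which proves (8).

*Step III: Nearly collinear designs.* Choose an integer $k'\in[d/(4r)+1,\ d/(4r)+3]$ such that $d-k'=2k$ is even. Then $k\ge36$, $2\le k'\le k$, $rk'\le4d$, and $d-k'-24\ge0.48d$. Since $r\le d$, these inequalities give
$$N^{2/(2k-12)}=4^{r(d+1)/(d-k'-12)}\le\frac CD,\qquad \{N\log^2(kN)\}^{2/(k-12)}\le\frac C{D^2}.\tag{9}$$

Let $(k_1,k_2)$ be one of $(2k,0)$, $(0,2k)$ and $(k,k)$. Blocks of dimension zero are omitted. The nuisance parameter is $\omega=(\theta,A)$. Here $\theta\sim N(0,I_{k_1}/k_1)$, and $A$ is an independent $k'\times k_2$ matrix with independent $N(0,1/k_2)$ entries. For $s<k'$, let
$$\gamma=\big(\eta,0,\dots,0,\sqrt{1-\|\eta\|_2^2}\big)\in\mathbb R^{k'}.$$
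Take independent $U\sim N(0,I_{k_1})$, $Z\sim N(0,I_{k_2})$ and $V\sim N(0,2\lambda I_{k'})$. Set
$$W=\frac{AZ}{30}+V,\qquad X=\frac{\sqrt3}2(U,Z,W),\qquad Y=\frac B4(\theta^\top U+\gamma^\top V)+\sigma\epsilon.$$
Given $\omega$, this is a Gaussian linear model with
$$\beta_*=\frac B{2\sqrt3}\big(\theta,\,-A^\top\gamma/30,\,\gamma\big).$$

The event $\{\|\theta\|_2\le2,\ \|A\|_{\rm op}\le3\}$ has probability at least $1/2$. This follows from Markov's inequality and the Gaussian matrix bound $\mathbf P(\|A\|_{\rm op}>3)\le e^{-k_2/2}$ [25, §7.3]. On this event, $\|\beta_*\|_2\le B$, and the map $(U,Z,V)\mapsto(U,Z,W)$ has singular values in $[0.9,1.1]$. The spectrum of $\Sigma$ thus lies in $[\frac34(0.81)(2\lambda),\frac34(1.21)]\subset[\lambda,1]$.

*Step IV: Information bounds.* View each encoder as a function of $(u,z,w,y)$. All expectations written $\mathbf E$ in this step are conditional on $\omega$. Define
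$$\Gamma_{mj}=\frac B4\mathbf E[V_j\,\partial_yf_m],\qquad \Gamma'_{mj}=\frac{\lambda B}2\mathbf E[\partial_{w_j}\partial_yf_m],\qquad 1\le j\le k'.$$
The vector $e=\partial\gamma/\partial\eta_i$ is orthogonal to $\gamma$. It has at most two nonzero entries, each at most one in absolute value. Differentiation, followed by Gaussian integration by parts in $V$, gives
$$\partial_{\eta_i}P_m=e^\top\Gamma_m=e^\top\Gamma'_m.$$
The term involving $\partial_y^2f_m$ vanishes because $e^\top\gamma=0$. To verify (7) up to a factor four, it therefore suffices to bound $\mathbf E_\omega\sum_m\Gamma_{mj}^2/P_m$ uniformly in $j$, or to do the same with $\Gamma'$. We do this in four ways.

(a) Take any block sizes. Integration by parts in $\epsilon$ gives $\Gamma_{mj}=\frac B{4\sigma}\mathbf E[V_j\epsilon f_m]$. Cauchy–Schwarz yields $\mathcal I=CB^2\lambda/\sigma^2$.

(b) Take $(k_1,k_2)=(2k,0)$. By Cauchy–Schwarz,
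$$\sum_m\frac{\Gamma_{mj}^2}{P_m}\le\mathbf E\left[V_j^2\sum_m\frac{(\mathbf E[\frac B4\partial_yf_m\mid V,\epsilon])^2}{\mathbf E[f_m\mid V,\epsilon]}\right].$$
For fixed $V,\epsilon$, apply Proposition 3(I) with $t=\theta^\top U$, so that $\partial_t=\frac B4\partial_y$. By (9), we may take $\mathcal I=C\lambda/D$.

(c) Take $(k_1,k_2)=(0,2k)$. Here $\Gamma'_{mj}=\frac{\lambda B}{2\sigma}\mathbf E[\epsilon\,\partial_{w_j}f_m]$. Use Cauchy–Schwarz as in (b). Fix $V,\epsilon$ and all rows of $A$ except row $j$. Apply Proposition 3(I) with $t=(AZ)_j$, so that $\partial_t=\partial_{w_j}/30$. This gives $\mathcal I=CB^2\lambda^2/(\sigma^2D)$.

(d) Take $(k_1,k_2)=(k,k)$. Fix all rows of $A$ except row $j$, and average the encoder over $V,\epsilon$. The result is a smooth partition in $(U,t,Z,t')$, where $t=\theta^\top U$ and $t'=(AZ)_j$. We have $\Gamma'_{mj}=60\lambda\,\mathbf E[\partial_t\partial_{t'}f_m]$. Proposition 3(II) and (9) give $\mathcal I=C\lambda^2/D^2$.

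Up to constants, the four values of $B^2/\mathcal I$ are
$$\frac{\sigma^2}\lambda,\qquad\frac{DB^2}\lambda,\qquad\frac{D\sigma^2}{\lambda^2},\qquad\frac{D^2B^2}{\lambda^2}.$$
Their sum is $\Upsilon$, and we use the largest of them in (8). Taking $s=1$ and permuting coordinates proves (II). Taking $s=k'-1\ge d/(4r)$ gives the term $\Upsilon/r$ in (I).

*Step V: Isotropic designs.* Let $X\sim N(0,\lambda I_d)$ and $\beta_*=\frac B4(\theta+\eta)$, with $s=d$ and $\omega=\theta\sim N(0,I_d/(d-1))$. These models belong to $\mathcal G$ when $\|\theta\|_2\le2$, which has probability at least $1/2$. Now $\partial_{\eta_j}P_m=\frac B4\mathbf E[X_j\partial_yf_m]$, where $X_j$ denotes the $j$th coordinate.

The argument in (a) gives $\mathcal I=CB^2\lambda/\sigma^2$. Alternatively, fix $X_j,\theta_j,\epsilon$ and argue as in (b), with $U=X_{-j}/\sqrt\lambda$ and $t=\theta_{-j}^\top U$. Since $\partial_t=\frac B4\sqrt\lambda\,\partial_y$, this gives $\mathcal I=CN^{2/(d-13)}\le C'/D$. By (8), we obtain the remaining two terms in (I). ∎

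**Corollary 1.** The lower bound follows from Theorem 3(I), since $\sigma^2/\lambda+DB^2\ge\lambda^2\Upsilon$.

Theorem 2(II) gives the upper bound when $n\ge C_2d(1+D/\lambda)^2$, for a suitable $C_2$. If this condition fails but $n\ge4C_2d$, then $D>\lambda$ and $d\Upsilon/n\ge B^2/(4C_2)$. In that case the estimator $0$ suffices.

For $r\le2$ we have $\Upsilon\asymp(B^2+\sigma^2)/\lambda^2$, so the estimator $0$ also suffices when $n<4C_2d$. ∎

### E Proof of Proposition 3

We use the operators $\mathcal T_0,\mathcal T_1$ and the probability measure $\Pi$ of Lemma 3 below. Put $p=1/(1-\kappa)$, and note that $\kappa\le1/10$.

**(I)** By Lemma 3(i) and concavity, the left side is at most $C\sum_m(\int f_m\,d\Pi)^{1-\kappa}\le CN^\kappa$.

**(II)** Define
$$w_m(u,t)=\mathbf E[f_m(u,t,U',\theta'^\top U')\mid\theta'],\qquad g_m(u,t)=\mathbf E[\partial_{t'}f_m(u,t,U',\theta'^\top U')\mid\theta'].$$
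The quantity to be bounded is $\mathbf E\sum_m(\mathcal T_1g_m)^2/\mathcal T_0w_m$. Lemma 3, applied in the primed variables, shows that for every $(u,t)$,
$$\sum_m\mathbf E_{\theta'}(g_m^2/w_m)^p\le C,\qquad \mathbf E_{\theta'}\big[|g_m|^{5/2}w_m^{-3/2}\big]\le C\sqrt k.\tag{10}$$

Fix $\theta'$ and $m$, and drop the index $m$. Suppose that $|g|\le\alpha w$ and $w\le\bar w$ on a measurable set $E$. The functions $g_\pm\mathbf 1_E/(\alpha\bar w)$ are nonnegative and at most $w\mathbf 1_E/\bar w\le1$. Applying Lemma 3(i) to them gives
$$\mathbf E_\theta\frac{\{\mathcal T_1(g\mathbf 1_E)\}^2}{\mathcal T_0(w\mathbf 1_E)}\le C\alpha^2\bar w^{\kappa}\Big(\int_Ew\,d\Pi\Big)^{1-\kappa}.\tag{11}$$
For any finite partition of $\mathbb R^k\times\mathbb R$ into sets $E$, linearity and Cauchy–Schwarz give
$$\frac{(\mathcal T_1g)^2}{\mathcal T_0w}\le\sum_E\frac{\{\mathcal T_1(g\mathbf 1_E)\}^2}{\mathcal T_0(w\mathbf 1_E)}.$$
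Let $H=\lceil\log_2(kN)\rceil$ and $S=\max\{1,|g|/w\}$. The function $S$ is bounded, so the following partition has finitely many nonempty sets.

*Large $S$.* For $i\ge4H$, let $E_i=\{2^i\le S<2^{i+1}\}$. By (10), $\mathbf E_{\theta'}\int_{E_i}w\,d\Pi\le C\sqrt k\,2^{-5i/2}$. Use (11) with $\bar w=1$, followed by Jensen's inequality. The expected contribution of these sets is at most
$$C\sum_{i\ge4H}4^i\big(\sqrt k\,2^{-5i/2}\big)^{1-\kappa}\le C\sqrt k\sum_{i\ge4H}2^{-i/4}\le C/N.$$

*Small $w$.* By (11), the set $\{S<2^{4H},\ w\le2^{-9H}\}$ contributes at most $C2^{8H}2^{-9H}\le C/N$.

*Remaining points.* Use the $36H^2$ sets
$$E_{ij}=\{2^i\le S<2^{i+1},\ 2^{-j-1}<w\le2^{-j}\},\qquad0\le i<4H,\quad0\le j<9H.$$
By (11), each contributes at most
$$C4^i2^{-j}\Pi(E_{ij})^{1-\kappa}\le C\Big(\int_{E_{ij}}(w+g^2/w)^p\,d\Pi\Big)^{1-\kappa}.$$
Sum over $i,j,m$ and average over $\theta'$. By Hölder's and Jensen's inequalities, the total is at most
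$$C(36H^2N)^\kappa\Big(\sum_m\mathbf E_{\theta'}\int(w_m+g_m^2/w_m)^p\,d\Pi\Big)^{1-\kappa}\le C(H^2N)^\kappa.$$
The last step uses (10) and $\sum_mw_m^p\le1$. The first two types of set contribute at most $C$ after summation over $m$. ∎

### F Additional technical lemmas

**Lemma 1.** *Let $P\ge0$ be a $C^3$ function on $\mathbb R$.*

*(i) For every $y$, $\ P'(y)^2/P(y)\le2\sup_{|z-y|\le1}|P''(z)|+2|P'(y)|$.*

*(ii) If $P$ has compact support, then $\int|P'|^{5/2}P^{-3/2}\le C\int(|P'|+|P'''|)$.*

*Proof.* (i) We may assume $P'(y)\ne0$, which forces $P(y)>0$. Let $t=2P(y)/|P'(y)|$. If $t>1$, the ratio is at most $2|P'(y)|$. Otherwise, Taylor's formula at distance $t$ in the direction of decrease gives $0\le-P(y)+\frac12t^2\sup_{|z-y|\le1}|P''(z)|$, which proves the claim.

(ii) Let $J_\varepsilon=\int|P'|^{5/2}(P+\varepsilon)^{-3/2}$ and $J'=\int_{P'\ne0}|P''|^{3/2}|P'|^{-1/2}$. Integration by parts and Hölder's inequality give
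$$J_\varepsilon=3\int|P'|^{1/2}P''(P+\varepsilon)^{-1/2}\le3J_\varepsilon^{1/3}(J')^{2/3}.$$
Thus $J_\varepsilon\le3^{3/2}J'$.

On a component interval of $\{P'\ne0\}$, put $g=|P'|$, $v=g'/g$ and $\Theta(v)=v(1+v^2)^{-1/4}$. Then $0<\Theta'\le1$, and
$$(g\Theta(v))'=\tfrac12gv^4(1+v^2)^{-5/4}+g''\Theta'(v).$$
Since $|g\Theta(v)|\le(g|g'|)^{1/2}$ vanishes at both endpoints, $\int gv^4(1+v^2)^{-5/4}\le2\int|g''|$ on this interval.

The integrand of $J'$ is $g|v|^{3/2}$, and $|v|^{3/2}\le1+2^{5/4}v^4(1+v^2)^{-5/4}$. Sum over the components and let $\varepsilon\to0$. ∎

In the next two lemmas, $\kappa=2/(k-12)$, $p=1/(1-\kappa)$ and $\psi(y)=1/(1+y^2)$. We write $\nu$ for the uniform probability measure on $\mathbb S^{k-1}$.

**Lemma 2.** *Let $k\ge32$ and $G\sim N(0,I_k)$. For measurable $a:\mathbb S^{k-1}\to[0,1]$, the image of $a\,d\nu$ under $u\mapsto G^\top u$ almost surely has a $C^3$ density $h_a$. Moreover:*

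*(i) $\mathbf E\sup_y|h_a^{(j)}(y)|/\psi(y)\le C$ for $0\le j\le3$.*

*(ii) $\|h_a'(y)^2/h_a(y)\|_{L^p}\le C\{\psi(y)\int a\,d\nu\}^{1-\kappa}$ for every $y$.*

*Proof. Step I: Decomposition into caps.* Write $\mathcal C(u,\rho)=\{u'\in\mathbb S^{k-1}:\|u'-u\|_2\le\rho\}$. We use two elementary facts: $\nu(\mathcal C(u,\rho))\le\rho^{k-1}$ for $\rho\le1$, and $3^k$ caps of radius one cover the sphere.

Start with $\mu=a\,d\nu$. At stage $i$, let $z_i>0$ be the mass of the remaining measure $\mu$. Choose $(u_i,\rho_i)$ to maximize $\mu(\mathcal C(u,\rho))/\rho^{10}$ over $u$ and $0<\rho\le1$. The maximum exists, because this ratio is continuous and at most $\rho^{k-11}$. Remove the restriction $\mu_i$ of $\mu$ to the chosen cap, and call its mass $x_i$.

Maximality gives $\rho_i^{k-11}\ge x_i\rho_i^{-10}\ge3^{-k}z_i$. It also bounds the mass of every other cap. Hence
$$\rho_i\ge\tfrac19z_i^{1/(k-11)},\qquad \mu_i(\mathcal C(u,\rho))\le x_i(\rho/\rho_i)^{10}\quad\text{for all }u,\rho.\tag{12}$$
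The removed mass stays bounded away from zero as long as $z_i$ does. So the procedure terminates or $z_i\to0$, and $a\,d\nu=\sum_i\mu_i$. For $0\le t\le4$, since $x_i=z_i-z_{i+1}$,
$$\sum_ix_i\rho_i^{-t}\le C\int_0^{z_1}z^{-t/(k-11)}\,dz\le Cz_1^{1-t/(k-11)}.\tag{13}$$

*Step II: One cap.* Fix $i$. Put $G_0=G^\top u_i$, $v=(u-u_i)/\rho_i$, and
$$\chi(\xi)=x_i^{-1}\int e^{\mathrm i\xi G^\top v}\,d\mu_i(u).$$
For two points of the cap, write $T=G^\top v$ and $T'=G^\top v'$. Given $G_0$, these are jointly Gaussian. Their means are at most $|G_0|$ in absolute value, and their variances are at most one.

The cap has angular radius at most $\pi/3$. Projection onto $u_i^\perp$ therefore shrinks distances within it by at most a factor two. Hence
$$\varsigma^2:=\operatorname{Var}(T-T'\mid G_0)\ge\|v-v'\|_2^2/4.$$
Let $b_1,b_2$ be the conditional covariances of $T,T'$ with $T-T'$, so that $|b_1|,|b_2|\le\varsigma$. For $j\le2$, the Gaussian shift formula gives
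$$\begin{aligned}\big|\mathbf E[(TT')^je^{\mathrm i\xi(T-T')}\mid G_0]\big|&=e^{-\xi^2\varsigma^2/2}\big|\mathbf E[(T+\mathrm i\xi b_1)^j(T'+\mathrm i\xi b_2)^j\mid G_0]\big|\\&\le C(1+G_0^4)\,e^{-\xi^2\|v-v'\|_2^2/16}.\end{aligned}$$
Integrate over both points and use the second inequality in (12). This yields
$$\mathbf E[|\chi^{(j)}(\xi)|^2\mid G_0]\le C(1+G_0^4)(1+|\xi|)^{-10},\qquad j\le2.$$

Set $\Xi=\sum_{j\le2}\int(1+|\xi|)^3|\chi^{(j)}(\xi)|\,d\xi$. Minkowski's inequality gives $\mathbf E[\Xi^2\mid G_0]\le C(1+G_0^4)$. By Fourier inversion and two integrations by parts, $\chi$ is the characteristic function of a $C^3$ density $P$ with $|P^{(j)}|\le C\Xi\psi$ for $j\le3$. Lemma 1(i) then gives $P'^2/P\le C\Xi\psi$.

The projection of $\mu_i$ has density $h_i(y)=x_i\rho_i^{-1}P((y-G_0)/\rho_i)$. Since $\psi((y-G_0)/\rho_i)\le2(1+G_0^2)\psi(y)$,
$$\mathbf E\sup_y|h_i^{(j)}(y)|/\psi(y)\le Cx_i\rho_i^{-4},\qquad j\le3.\tag{14}$$
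Next, $(1+g^4)$ times the standard normal density at $g$ is at most $C\psi(g)$. The convolution formula for Cauchy densities therefore gives
$$\mathbf E\big[(1+G_0^4)\,\psi((y-G_0)/\rho_i)\big]\le C\rho_i\psi(y).$$
As $1\le p\le2$, we have $(\Xi\psi)^p\le(1+\Xi^2)\psi$. It follows that
$$\|h_i'(y)^2/h_i(y)\|_{L^p}\le Cx_i\rho_i^{-3}\{\rho_i\psi(y)\}^{1-\kappa}=Cx_i\rho_i^{-2-\kappa}\psi(y)^{1-\kappa}.\tag{15}$$

*Step III: Summation.* By (13) and (14), the series $h_a=\sum_ih_i$ converges almost surely in $C^3$, and (i) holds. By Cauchy–Schwarz, $h_a'^2/h_a\le\sum_ih_i'^2/h_i$. Part (ii) now follows from (15) and (13), because $(2+\kappa)/(k-11)=\kappa$. ∎

**Lemma 3.** *Let $k\ge34$, and let $U\sim N(0,I_k)$ and $\theta\sim N(0,I_k/k)$ be independent. There are a probability measure $\Pi$ on $\mathbb R^k\times\mathbb R$ and linear operators $\mathcal T_0,\mathcal T_1$ taking bounded measurable functions on this space to integrable functions of $\theta$, with the following properties. The operator $\mathcal T_0$ preserves nonnegativity. For smooth $f$ with bounded derivatives,*
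$$\mathcal T_jf=\mathbf E[\partial_t^jf(U,\theta^\top U)\mid\theta].\tag{16}$$

*(i) If $0\le f\le1$, then $\|(\mathcal T_1f)^2/\mathcal T_0f\|_{L^p}\le C(\int f\,d\Pi)^{1-\kappa}$.*

*(ii) If $0<f\le1$ is smooth with bounded derivatives, then $\mathbf E[|\mathcal T_1f|^{5/2}(\mathcal T_0f)^{-3/2}]\le C\sqrt k$.*

*Proof.* Write $U=\sqrt k\,\varrho u$, where $u\sim\nu$ is independent of $\varrho=\|U\|_2/\sqrt k$. Note that $\mathbf E\varrho^{-3}\le C$. Put $G=\sqrt k\,\theta$, and extend $a\mapsto h_a$ linearly to bounded functions. The Fourier inversion formula provides jointly measurable versions. With $f^{\varrho,y}(u)=f(\sqrt k\varrho u,\varrho y)$, define
$$\mathcal T_jf=\mathbf E_\varrho\Big[(-\varrho)^{-j}\int h^{(j)}_{f^{\varrho,y}}(y)\,dy\Big],\qquad0\le j\le3.$$
Here the derivative acts only on the argument of $h$. Lemma 2(i) gives
$$\mathbf E|\mathcal T_jf|\le C\sup|f|.\tag{17}$$

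For bounded measurable $F$, we have almost surely
$$\int F(u,G^\top u)\,d\nu(u)=\int h_{F(\cdot,y)}(y)\,dy.$$
For products $F(u,y)=a(u)b(y)$, this is the definition of $h_a$. The general case follows by a monotone class argument. Indeed, $\mathbf E|h_a(y)|\le\mathbf Eh_{|a|}(y)=\varphi(y)\int|a|\,d\nu$, where $\varphi$ is the standard normal density.

Consequently,
$$\mathbf E[f(U,\theta^\top U+t)\mid\theta,\varrho]=\int h_{f^{\varrho,y}}(y-t/\varrho)\,dy.$$
Lemma 2(i) justifies differentiating up to three times at $t=0$. Averaging over $\varrho$ proves (16) for $j\le3$. So far only $k\ge32$ has been used.

(i) By Cauchy–Schwarz,
$$\frac{(\mathcal T_1f)^2}{\mathcal T_0f}\le\mathbf E_\varrho\Big[\varrho^{-2}\int\frac{h'_{f^{\varrho,y}}(y)^2}{h_{f^{\varrho,y}}(y)}\,dy\Big].$$
By Minkowski's inequality and Lemma 2(ii), its $L^p$-norm is at most
$$C\,\mathbf E_\varrho\Big[\varrho^{-2}\int\psi(y)^{1-\kappa}\Big(\int f^{\varrho,y}\,d\nu\Big)^{1-\kappa}dy\Big].$$
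The measure $\varrho^{-2}\psi(y)^{1-\kappa}\,\mathbf P(d\varrho)\,dy\,\nu(du)$ has total mass at most $C$. Normalize it, and let $\Pi$ be its image under $(\varrho,y,u)\mapsto(\sqrt k\varrho u,\varrho y)$. Jensen's inequality proves (i).

(ii) Split $U=(U_1,U_2)$ and $\theta=(\theta_1,\theta_2)$, with first blocks of dimension two. Define
$$P(t)=\mathbf E[f(U,\theta_2^\top U_2+t)\mid U_1,\theta_2].$$
Apply (16) and (17) in dimension $k-2$, rescaling the last argument by the bounded factor $\sqrt{k/(k-2)}$. This gives $\mathbf E_{\theta_2}|P^{(j)}(t)|\le C$ for all $t,U_1$ and $j\le3$.

For a unit interval $I$, apply Lemma 1(ii) to $P$ times a smooth cutoff that equals one on $I$. We obtain
$$\mathbf E_{\theta_2}\int_I|P'|^{5/2}P^{-3/2}\le C.$$
Given $U_1$, the variable $\theta_1^\top U_1$ is centered Gaussian with variance $\|U_1\|_2^2/k$, and is independent of $\theta_2$. The suprema of its density over the intervals $[i,i+1]$ sum to at most $1+\sqrt k/\|U_1\|_2$. By convexity of $(x,y)\mapsto|x|^{5/2}y^{-3/2}$,
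$$\mathbf E\frac{|\mathcal T_1f|^{5/2}}{(\mathcal T_0f)^{3/2}}\le\mathbf E\frac{|P'(\theta_1^\top U_1)|^{5/2}}{P(\theta_1^\top U_1)^{3/2}}\le C\,\mathbf E\Big[1+\frac{\sqrt k}{\|U_1\|_2}\Big]\le C\sqrt k.\qquad∎$$

**Published results used above.**

**(F1)** [23] Let $A_1,\dots,A_n$ be i.i.d. positive semidefinite $d\times d$ matrices with $\|v^\top A_1v\|_{L^2}\le h\,v^\top(\mathbf EA_1)v$ for all $v$. With probability at least $1-\delta$,
$$\frac1n\sum_iA_i\succeq\Big(1-Ch\sqrt{\frac{d+\log(2/\delta)}n}\Big)\mathbf EA_1.$$

**(F2)** [24] A class of sets defined by one polynomial inequality of bounded degree, with $d$ real parameters, has VC dimension at most $Cd$. By [25, §8.3] and the bounded differences inequality, the empirical frequencies of these sets in $J$ i.i.d. observations are then uniformly within $C\sqrt{(d+\log(1/\delta))/J}$ of their probabilities, with probability at least $1-\delta$.

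**(F3)** [26] Consider a model on a finite set whose probabilities are positive and smooth in $\eta\in[-\ell,\ell]$, with Fisher information $I(\eta)$. Under the prior density $\ell^{-1}\cos^2(\pi\eta/(2\ell))$, every estimator satisfies
$$\mathbf E(\bar\eta-\eta)^2\ge\{\mathbf EI(\eta)+\pi^2/\ell^2\}^{-1}.$$
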